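# A short convergence proof for a self-adaptive inertial projection method for split feasibility problems in $p$-uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu, Vuong and Cholamjiak proved that a self-adaptive inertial projection method for a consistent split feasibility problem in a $p$-uniformly convex and uniformly smooth Banach space converges strongly to the Bregman projection of the starting point onto the solution set. We give a short, self-contained proof. One minimization of a convex residual over a sublevel set replaces both the analysis of weak cluster points and the passage from weak to strong convergence. No strict descent estimate is needed. The inertial parameters are assumed bounded, as in the original theorem. The step parameters need only lie in an explicit closed interval and not tend to zero, and the range space may be any Banach space. Examples show that two conventions of the original proof, on the initialization and on the first step sizes, cannot be dropped.

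**Mathematics Subject Classification.** 47J25, 47J05, 90C25.

**Keywords.** Split feasibility problem, Bregman projection, hybrid method, inertial extrapolation, strong convergence.

## 1. Introduction

Consider a bounded linear operator $A:E_1\to E_2$ between real Banach spaces, and nonempty closed convex sets $C\subset E_1$ and $Q\subset E_2$. Throughout, $E_1$ is $p$-uniformly convex and uniformly smooth, where $2\le p<\infty$, and $1/p+1/q=1$. We use the following notation, explained in Sect. 2:

- $J$ is the duality mapping of $E_1$ with exponent $p$;
- $\Delta$ is the associated Bregman distance, and $\Pi_D$ is the Bregman projection onto $D$;
- $c_q$ is the constant in Xu's inequality for $E_1^*$.

The split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of
$$\Omega:=\{x\in C: Ax\in Q\}.\tag{1}$$
In Hilbert spaces, Byrne's CQ algorithm [3] applies the projected gradient method to
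$$f(x):=\tfrac1p\operatorname{dist}(Ax,Q)^p\tag{2}$$
with $p=2$. Its step size depends on $\|A\|$. López et al. [12] removed this dependence by taking steps $\rho_nf(x_n)/\|\nabla f(x_n)\|^2$. Schöpfer et al. [15] carried the CQ algorithm to Banach spaces. Wang [17] obtained strong convergence there by a hybrid projection step of the kind due to Haugazeau [10] and Nakajo and Takahashi [14]. Dong et al. [9] combined the hybrid step with bounded inertial parameters in Hilbert spaces.

Shehu, Vuong and Cholamjiak [16] joined these ideas in the scheme
$$
\begin{cases}
w_n=J^{-1}\big[Jx_n+\alpha_n(Jx_n-Jx_{n-1})\big],\\[2pt]
v_n=J^{-1}\Big[Jw_n-\rho_n\dfrac{f(w_n)^{p-1}}{\|g_n\|^p}\,g_n\Big],\qquad y_n=\Pi_Cv_n,\\[6pt]
C_n=\{u\in E_1:\Delta(y_n,u)\le\Delta(w_n,u)\},\\[2pt]
Q_n=\{u\in E_1:\langle Jx_0-Jx_n,\,x_n-u\rangle\ge0\},\\[2pt]
x_{n+1}=\Pi_{C_n\cap Q_n}x_0,
\end{cases}\tag{3}
$$
where $g_n=\nabla f(w_n)$, and $v_n=w_n$ if $g_n=0$. Their main result is the following.

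**Theorem 1.1** ([16, Theorem 3.6]). *Suppose that $\Omega\neq\emptyset$, that $\{\alpha_n\}\subset\mathbb R$ is bounded, and that $\rho_n>0$. Suppose that the numbers $\kappa_n:=\rho_n(p-c_q\rho_n^{q-1}/q)$ are nonnegative and that $\liminf_n\kappa_n>0$. Then the sequence obtained by applying (3) for $n\ge0$ converges strongly to $\Pi_\Omega x_0$.*

This formulation makes explicit what the proof in [16] uses. Besides $\Omega\ne\emptyset$, there are two such points. First, only the condition on $\liminf_n\kappa_n$ is printed there, but $\kappa_n\ge0$ is used for every $n$ after [16, (22)]. Second, $x_1$ is listed there among the initial data, but the recursion and the induction in [16, Lemma 3.3] start at $n=0$, so $x_1$ is computed. The conclusion is false if either convention is dropped (Sect. 5).

After its step estimates, the proof in [16] shows that every weak cluster point lies in $\Omega$, identifies these points, and upgrades weak convergence to strong convergence. The general theory of Haugazeau-type methods, due to Combettes [6] and Bauschke and Combettes [1], also passes through the feasibility of all weak cluster points; see [7, Proposition 2.5]. So do the concise Hilbert space proofs for related inertial methods by Bùi and Combettes [2, Theorem 4.8] and by Zhou et al. [19, Theorem 3.1]. The latter combines the demiclosedness principle with a lemma of Martinez-Yanes and Xu [13]. For shrinking projection methods such as [20], the iterates are Cauchy because the sets are nested. The sets $C_n\cap Q_n$ in (3) need not be nested.

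Our purpose is to prove Theorem 1.1 without these stages. Put $z=\Pi_\Omega x_0$ and $h=\Delta(x_0,\cdot)$. The inclusion $z\in Q_n$ says exactly that
$$\Delta(x_n,z)\le h(z)-h(x_n).$$
It therefore suffices to find one solution $u$ with $h(u)\le\lim_nh(x_n)$. We obtain it by minimizing the residual of (1) over a sublevel set of $h$. To see that the minimum is zero, we follow the unprojected point $v_n$, which makes a strict descent estimate unnecessary.

Section 2 collects the geometric tools, and Sect. 3 contains the proof. Section 4 gives an application with a nonsmooth range space, and Sect. 5 gives examples concerning the hypotheses.

## 2. Preliminaries and lemmas

The duality mapping $J:E_1\to E_1^*$ is the derivative of $\frac1p\|\cdot\|^p$. It satisfies $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. We quote three classical facts about the space $E_1$.

**(F1)** $J$ is a bijection, its inverse is the duality mapping of $E_1^*$ with exponent $q$, and $J$ is uniformly continuous on bounded sets [5].

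**(F2)** Since $E_1^*$ is $q$-uniformly smooth, there is $c_q>0$ such that (Xu [18])
$$\|\eta-\xi\|^q\le\|\eta\|^q-q\langle\xi,J^{-1}\eta\rangle+c_q\|\xi\|^q\qquad(\eta,\xi\in E_1^*).$$
This inequality defines the constant in Theorem 1.1.

**(F3)** Since $E_1$ is reflexive, a continuous convex function on $E_1$ attains its minimum on every nonempty bounded closed convex set [8, Chapter II, Proposition 1.2].

The Bregman distance is
$$\Delta(x,y):=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
It is nonnegative by Young's inequality. Expanding the definition gives the three-point identity
$$\Delta(x,u)=\Delta(x,y)+\Delta(y,u)+\langle Jx-Jy,\,y-u\rangle.\tag{4}$$

Write $a_n\sim b_n$ if both sequences are bounded and $\|a_n-b_n\|\to0$. This relation is symmetric and transitive. The next lemma is standard (compare [11, 15]); we include its proof for completeness.

**Lemma 2.1.** *With $\tau:=c_q^{1-p}/p$,*
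$$\tau\|x-y\|^p\le\Delta(x,y)\le\frac{c_q}{q}\|Jx-Jy\|^q\qquad(x,y\in E_1).\tag{5}$$
*Consequently, if one of the sequences $\{a_n\}$, $\{b_n\}$ is bounded, then*
$$a_n\sim b_n\iff\|Ja_n-Jb_n\|\to0\iff\Delta(a_n,b_n)\to0.\tag{6}$$

*Proof.* The upper bound is (F2) with $\eta=Jy$ and $\xi=Jy-Jx$. For the lower bound, take $\xi=c_q^{1-p}J(x-y)$ and $v=J^{-1}(Jx-\xi)$. By (4) and the upper bound,
$$0\le\Delta(v,y)\le\tfrac{c_q}{q}\|\xi\|^q+\Delta(x,y)-\langle\xi,x-y\rangle=\Delta(x,y)-\tau\|x-y\|^p.$$
In (6), the first condition implies the second by (F1). The second implies the third, and the third implies the first, by (5). $\square$

Let $D\subset E_1$ be nonempty, closed and convex. The function $\Delta(x,\cdot)$ is continuous and convex, and its sublevel sets are bounded by (5). By (F3) it has a minimizer $y$ on $D$. The optimality condition $\langle Jy-Jx,u-y\rangle\ge0$ for $u\in D$, together with (4), gives
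$$\Delta(x,y)+\Delta(y,u)\le\Delta(x,u)\qquad(u\in D).\tag{7}$$
In particular $y$ is unique. It is the Bregman projection $\Pi_Dx$.

## 3. Main results

We assume that $\Omega\ne\emptyset$ and impose no condition on the Banach space $E_2$. The function $d(x):=\operatorname{dist}(Ax,Q)$ is convex and $\|A\|$-Lipschitz. Hence $f=d^p/p$ is continuous and convex, and it has a subgradient at every point.

*Algorithm 3.1.* Choose $x_{-1},x_0\in E_1$, a bounded sequence $\{\alpha_n\}\subset\mathbb R$, and numbers $\rho_n$ such that
$$0\le\rho_n\le\bar\rho:=(pq/c_q)^{p-1}\quad\text{for all }n,\qquad\limsup_{n\to\infty}\rho_n>0.\tag{8}$$
Apply (3) for $n\ge0$, where $g_n$ is any subgradient of $f$ at $w_n$.

*Remark 3.2.* This includes the setting of Theorem 1.1. Indeed, for $\rho_n>0$ the condition $\kappa_n\ge0$ means $\rho_n\le\bar\rho$, and $\kappa_n\le p\rho_n$ gives $\liminf_n\rho_n>0$. If $E_2$ is smooth and the metric projection $P_Q$ exists, then $f\le\frac1p\|A(\cdot)-P_QAw_n\|^p$ with equality at $w_n$. Thus $g_n$ is the derivative of the right side at $w_n$, namely $A^*J_p^{E_2}(I-P_Q)Aw_n$, where $J_p^{E_2}$ is the duality mapping of $E_2$. This is the formula used in [16].

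The set $\Omega$ is closed and convex. From now on,
$$z:=\Pi_\Omega x_0,\qquad h:=\Delta(x_0,\cdot).$$

**Lemma 3.3.** *Whenever $w_n$ is defined,*
$$\Delta(v_n,z)\le\Delta(w_n,z)\qquad\text{and}\qquad\rho_n\,d(w_n)^{p-1}\le(p\|A\|)^{p-1}\|Jw_n-Jv_n\|.\tag{9}$$

*Proof.* We omit the index $n$. For $u\in E_1$ and $0<t\le1$, the subgradient inequality and the convexity of $d$ give
$$t\langle g,u-w\rangle\le\tfrac1p\big[d(w)+t(d(u)-d(w))\big]^p-\tfrac1p\,d(w)^p.$$
Dividing by $t$ and letting $t\downarrow0$, we get $\langle g,u-w\rangle\le d(w)^{p-1}(d(u)-d(w))$. Since $d(z)=0$ and $d$ is $\|A\|$-Lipschitz,
$$\langle g,w-z\rangle\ge pf(w),\qquad\|g\|\le\|A\|\,d(w)^{p-1}.\tag{10}$$

If $g=0$, then $v=w$, and $d(w)=0$ by (10), so (9) holds. Otherwise $d(w)>0$. Put $s=f(w)/\|g\|$, so that $\|Jw-Jv\|=\rho s^{p-1}$. By (4), (5), (10) and (8),
$$\Delta(v,z)-\Delta(w,z)=\Delta(v,w)-\langle Jw-Jv,w-z\rangle\le\Big(\frac{c_q}{q}\rho^q-p\rho\Big)s^p\le0.$$
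The bound on $\|g\|$ in (10) gives $d(w)\le p\|A\|s$, which yields the second inequality in (9). $\square$

**Lemma 3.4.** *Algorithm 3.1 defines $x_n$ for every $n$, and*
$$\Delta(v_n,y_n)\le\Delta(w_n,z)-\Delta(y_n,z),\tag{11}$$
$$\Delta(x_n,u)\le h(u)-h(x_n)\qquad\text{for }u=z\text{ and for }u=x_{n+1}.\tag{12}$$

*Proof.* Suppose that the iterates up to $x_n$ are defined and that $z\in Q_n$. This holds for $n=0$, since $Q_0=E_1$. Inequality (11) follows from (7) and (9), and it shows that $z\in C_n$. Each of $C_n$ and $Q_n$ is given by a continuous affine inequality. So $C_n\cap Q_n$ is a closed convex set containing $z$, and $x_{n+1}$ exists. The optimality condition for $x_{n+1}$, tested at $z$, says that $z\in Q_{n+1}$. This completes the induction. By (4), the inequality in (12) is a restatement of $u\in Q_n$. $\square$

**Theorem 3.5.** *Let $E_1$ be $p$-uniformly convex and uniformly smooth, let $E_2$ be any real Banach space, and let $\Omega\neq\emptyset$. If $\{\alpha_n\}$ is bounded and (8) holds, then the iterates of Algorithm 3.1 converge strongly to $\Pi_\Omega x_0$. In particular, Theorem 1.1 holds.*

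*Proof.* By (12), $h(x_n)$ is nondecreasing with a limit $\ell\le h(z)$. So all $x_n$ with $n\ge0$ lie in the bounded closed convex set
$$K:=\{u\in E_1:h(u)\le\ell\}.$$
We now use (6) together with, in turn, (12), the definition of $w_n$, the inclusion $x_{n+1}\in C_n$, and (11) combined with (4):
$$
\begin{aligned}
\Delta(x_n,x_{n+1})&\le h(x_{n+1})-h(x_n)\to0, &&\text{so } x_n\sim x_{n+1};\\
\|Jw_n-Jx_n\|&=|\alpha_n|\,\|Jx_n-Jx_{n-1}\|\to0, &&\text{so } w_n\sim x_n\sim x_{n+1};\\
\Delta(y_n,x_{n+1})&\le\Delta(w_n,x_{n+1})\to0, &&\text{so } y_n\sim x_{n+1}\sim w_n;\\
\Delta(v_n,y_n)&\le\Delta(w_n,y_n)+\langle Jw_n-Jy_n,y_n-z\rangle\to0,\quad &&\text{so } v_n\sim y_n\sim w_n.
\end{aligned}
$$
Thus $\|Jw_n-Jv_n\|\to0$. Since $\limsup_n\rho_n>0$, (9) gives $\liminf_nd(w_n)=0$.

The residual $r:=\operatorname{dist}(\cdot,C)+d$ is nonnegative, continuous and convex, and its zero set is $\Omega$. Its infimum over $K$ is zero, because $y_n\in C$ and hence
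$$r(x_n)\le\|x_n-y_n\|+\|A\|\,\|x_n-w_n\|+d(w_n).$$
By (F3) the infimum is attained, so there is a point $u\in K\cap\Omega$. As $z$ minimizes $h$ on $\Omega$, we have $h(z)\le h(u)\le\ell$. Finally, (5) and (12) give
$$\tau\|x_n-z\|^p\le h(z)-h(x_n)\le\ell-h(x_n)\to0.\qquad\square$$

*Remark 3.6.* (i) Several ingredients are inherited. The first inequality in (9) is the qualitative content of [16, (19)–(22)], obtained here in one line by reading Xu's inequality as the upper bound in (5). The induction in Lemma 3.4, inequality (12) and the monotonicity of $h(x_n)$ belong to the theory of Haugazeau's method [1, 6, 10]; see also [7, (2.14)]. The first three lines of the chain of limits appear in [16, Lemma 3.4]. The view of bounded inertia as a vanishing perturbation is explicit in [2, Remark 4.4].

(ii) The main saving is the last paragraph of the proof. It replaces the gradient limit in [16, Lemma 3.4(v)], the demiclosedness argument of [16, Lemma 3.5], and the whole proof of [16, Theorem 3.6]. It also takes the place of the weak-to-strong principles in [7, 13]. Weak compactness enters only through (F3), which was already used to define the projections. The fourth line of the chain removes the need for a positive lower bound on $\kappa_n$.

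(iii) The initialization was used only to ensure that $z\in Q_0$. The same proof runs from any index $N$ such that $z\in Q_N$ and $0\le\rho_n\le\bar\rho$ for all $n\ge N$. In particular, one may prescribe $x_1$ and start at $n=1$ whenever $z\in Q_1$. This covers the choice $x_1=x_0$ made in the experiments of [16].

## 4. Application

Since Theorem 3.5 requires nothing of $E_2$, data errors can be measured in the uniform norm.

*Example 4.1.* Let $C=E_1=L^p[0,1]$ with $2\le p<\infty$, and let $E_2$ be the space of continuous functions on $[0,1]$ with the supremum norm. Given a continuous kernel $k$, data $b\in E_2$ and a tolerance $\delta\ge0$, put
$$(Ax)(s)=\int_0^1k(s,t)x(t)\,dt,\qquad Q=\{y\in E_2:\|y-b\|_\infty\le\delta\}.$$
Then $d(x)=\max\{\|Ax-b\|_\infty-\delta,\,0\}$. Let $s_n$ maximize $|Aw_n-b|$, let $\sigma_n$ be the sign of $(Aw_n-b)(s_n)$, and set
$$g_n=d(w_n)^{p-1}\sigma_n\,k(s_n,\cdot)\in L^q[0,1].$$
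This is a subgradient of $f$ at $w_n$, because for every $u\in E_1$,
$$f(u)-f(w_n)\ge d(w_n)^{p-1}\big(d(u)-d(w_n)\big)\ge\langle g_n,u-w_n\rangle.$$
Suppose that the inequality $\|Ax-b\|_\infty\le\delta$ has a solution. By Theorem 3.5, Algorithm 3.1 with $x_0=0$ converges in $L^p$ to its solution of least norm.

## 5. Examples

Take $E_1=E_2=C=\mathbb R$, $Q=(-\infty,0]$, $A=I$, $p=q=2$ and $c_q=1$, so that $\bar\rho=4$. Let $\alpha_n=0$ and $x_0=1$. Then $\Pi_\Omega x_0=0$.

If $0<x_n\le1$ and $\rho_n>0$, then $y_n=(1-\rho_n/2)x_n$ and $C_n=(-\infty,(1-\rho_n/4)x_n]\subset Q_n$. If $x_n\le0$, then $C_n=\mathbb R$ and $Q_n=(-\infty,x_n]$. Therefore
$$x_{n+1}=\begin{cases}(1-\rho_n/4)\,x_n,&0<x_n\le1,\\ x_n,&x_n\le0.\end{cases}$$

**Example 1: one step that is too long.** Let $\rho_0>4$ and $\rho_n=2$ for $n\ge1$. Then $\liminf_n\kappa_n=2$, but $x_n=1-\rho_0/4\ne0$ for all $n\ge1$. So the condition on $\liminf_n\kappa_n$ alone does not give the conclusion of Theorem 1.1, and $\bar\rho$ cannot in general be increased.

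**Example 2: a freely chosen second point.** Prescribe $x_1=-1\in C$ and start the recursion at $n=1$ with $\rho_n=2$. Then $x_n=-1\neq\Pi_\Omega x_0$ for all $n\ge1$.

**Example 3: vanishing steps.** For $\rho_n=2^{-n}$, the iterates converge to $\prod_{n\ge0}(1-2^{-n-2})>0$, which is not in $\Omega$. So the last condition in (8) cannot simply be omitted.

## 6. Conclusion and final remarks

The theorem of Shehu, Vuong and Cholamjiak follows from the three-point identity, the two-sided estimate (5), the uniform continuity of $J$ on bounded sets, and the existence of minimizers of convex functions. Each simplification also weakens a hypothesis. Following $v_n$ admits the endpoint $\rho_n=\bar\rho$. Minimizing the residual requires only $\inf_nr(x_n)=0$, so a positive upper limit of $\rho_n$ suffices. Working directly with $\operatorname{dist}(A\,\cdot,Q)$ removes every geometric condition on $E_2$.
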